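# Invariance Hints on Forests: How the VC Dimension Depends on the Number of Trees

Claude

*Autonomous unpublished manuscript*

## Abstract

A class of Boolean functions $g$ induces a class of hints $g(x)\oplus g(x')$. If the hints shatter $n$ pairs, then the pairs are the edges of a forest, with some number $k$ of trees. Fyfe bounded the ratio of $n$ to the VC dimension of the class by a curve that rises from about 3 to about 4.7 as $k/n$ goes from 0 to 1. His best example has ratio 2.5.

We study the largest possible ratio as $n\to\infty$ with $k/n\to\kappa$. For $1/4\le\kappa\le1$ we find it exactly. For $0<\kappa<1/4$ we find it to within a factor of 1.027, and the factor is $1+e^{-\Omega(1/\sqrt\kappa)}$ as $\kappa\to0$. The lower bounds come from random classes built in many layers, none of which adds to the leading term of the VC dimension.

# Chapter 1. Introduction

Take $n$ pairs of pictures, and ask of each pair only whether a classifier gives its two pictures the same label. If the pairs are linked in one chain, the answers determine all the labels up to a single flip. If they fall into $k$ separate trees, each tree can be flipped by itself. A class that must produce every list of answers can use these $k$ choices to keep its VC dimension small. We want to know how much they are worth.

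Let $G$ be a class of Boolean functions on the vertices of a forest $\mathscr F$ with $n$ edges, $k$ trees and no isolated vertices. A function $g$ labels the edge $(x,x')$ by $g(x)\oplus g(x')$. We say that $G$ *shatters* $\mathscr F$ if all $2^n$ edge labellings occur, and we write $D(\mathscr F)$ for the least VC dimension of such a class. For $0<\kappa\le1$, put

$$\rho(\kappa)=\limsup_{n\to\infty,\ k/n\to\kappa}\ \frac{n}{D(\mathscr F)}.$$

This is the quantity that Fyfe bounds in figure 4.4 of [5].

To describe the answer, give trees with $s\ge2$ vertices a weight $a_s\ge0$, with finitely many weights nonzero. For such a *mixture* $\mathbf a$, let $N=\sum sa_s$ and $n=\sum(s-1)a_s$, and define

$$Z_s(z)=(1+z)^s-z^s,\qquad D^*(\mathbf a)=\sup_{0<z<1}\frac{n\ln2-\sum_s a_s\ln Z_s(z)}{\ln(1/z)}.$$

The *balanced* mixture $\mathbf a_\kappa$ has total weight 1 and mean size $\bar s=1+1/\kappa$, and uses only the sizes $\lfloor\bar s\rfloor$ and $\lceil\bar s\rceil$. Let $\rho^*(\kappa)=(\bar s-1)/D^*(\mathbf a_\kappa)$.

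**Theorem 1.1.**

1. For $0<\kappa\le1$, $\rho(\kappa)\le\rho^*(\kappa)$.
2. For $1/4\le\kappa\le1$, $\rho(\kappa)=\rho^*(\kappa)$.
3. For $0<\kappa<1/4$, $\rho^*(\kappa)\le1.027\,\rho(\kappa)$. As $\kappa\to0$,
$$\frac{\rho^*(\kappa)}{\rho(\kappa)}\le1+e^{-\Omega(1/\sqrt\kappa)},\qquad \rho(\kappa)=2+\sqrt{8\kappa\ln2}+O(\kappa).$$

For example, $\rho(1/2)\approx3.806$, $\rho(1/3)\approx3.490$ and $\rho(1/4)\approx3.290$. We do not determine $\rho(\kappa)$ exactly when $\kappa<1/4$.

## 1. Outline

In chapter 2 we review the earlier bounds and prove part 1. Chapter 3 shows how to unite exponentially many classes at almost no cost in VC dimension, and how to repeat the operation. We apply this to small trees in chapter 4, which gives part 2, and to large trees in chapter 5, which gives part 3.

## 2. Notation

We identify a set of vertices with its indicator function. Entropy $H$, mutual information $I$ and relative entropy $\mathrm{KL}$ use natural logarithms, and $h(p)=-p\ln p-(1-p)\ln(1-p)$.

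A *piece* is either a tree or a *free point*, that is, a single vertex whose label is observed directly. A *system* is a disjoint union of pieces. The linear map $\pi$ sends a labelling of a system to the labels of its edges and free points. Two labellings of a tree have the same image just when they are equal or complementary, so only the size of a tree matters.

From now on a mixture may also give weight to free points. The system $V_m(\mathbf a)$ has $\lfloor am\rfloor$ pieces of each kind whose weight is $a$. Angle brackets $\langle\cdot\rangle$ denote the weighted sum over the kinds of piece. We let $R(\mathbf a)$ be $\ln 2$ times the weighted number of edges and free points, so that $V_m(\mathbf a)$ has $e^{mR(\mathbf a)+O(1)}$ possible images. For a mixture of trees,

$$D(\mathbf a)=\limsup_{m\to\infty}D(V_m(\mathbf a))/m.$$

# Chapter 2. Counting

## 1. Earlier Bounds

Fyfe [5] observed that shattered pairs form a forest, and applied Sauer's lemma [9] to its $n+k$ vertices. For a class of VC dimension $d$, his estimate confines $n/d$ by

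$$n/d\le\log_2\bigl(e(n+k)/d\bigr).$$

This gives his factor of about 4.7 when $k=n$. He also gave examples with ratio 2 on a single tree, and one with ratio 5/2 on five disjoint pairs. Products of these give $\rho(\kappa)\ge2/(1-\kappa/5)$, which is at most 2.5.

Abu-Mostafa [1] developed the VC dimension of a hint further. Herbster, Rubenstein and Townsend [8] studied the same question for similarity hypotheses. They obtained the factor 4.55 from the entropy form of Sauer's lemma, and conjectured that the right factor is 2.

## 2. Proper Sets

Call a set of vertices *proper* if it omits at least one vertex of every tree. Only proper sets need to be counted. The argument adapts the linear algebra proofs of Sauer's lemma by Frankl and Pach [4] and Smolensky [11]. Hanneke, Meng, Moran and Shaeiri [7] use the same method for larger alphabets.

**Theorem 2.1.** If a class of VC dimension $d$ shatters a forest with $n$ edges and trees of sizes $s_1,\dots,s_k$, then for $0<z<1$,

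$$2^n\le z^{-d}\prod_j Z_{s_j}(z).$$

**Proof.** Keep one function for each edge labelling, and call the resulting class $G$. The maps $G\to\mathbb F_2$ form a vector space of dimension $2^n$. For a vertex $x$, let $\hat x$ be the map $g\mapsto g(x)$. The indicator of the function with edge labelling $y$ is

$$\prod_{(x,x')}\bigl(1+y_{(x,x')}+\hat x+\hat x'\bigr).$$

Expand this using $\hat x^2=\hat x$. A tree with $s$ vertices contributes only $s-1$ factors, so every monomial $\prod_{x\in S}\hat x$ that appears has $S$ proper. Hence the proper monomials span the space.

If $|S|>d$, some pattern $q$ on $S$ is missing from $G$, and $\prod_{x\in S}(1+q_x+\hat x)=0$. This expresses the monomial of $S$ through monomials of smaller subsets of $S$. So the proper monomials of degree at most $d$ span the space. Their number is at most

$$\sum_{S\text{ proper}}z^{|S|-d}=z^{-d}\prod_jZ_{s_j}(z).\qquad\square$$

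In particular $D(\mathbf a)\ge D^*(\mathbf a)$. With $p=z/(1+z)$ we have $\ln Z_s(z)=s\ln(1+z)+\ln(1-p^s)$, which is concave in $s$. The average of the $\ln Z_{s_j}(z)$ is therefore at most its value for the balanced mixture of the same mean size. Letting $k/n\to\kappa$ and then optimizing $z$ proves part 1 of theorem 1.1.

# Chapter 3. Unions of Classes

We need classes with many images and small VC dimension. The idea is to unite many classes, each vanishing outside its own random set. Labelling a large set with ones then rules out all but a few of the classes, and those few can be ruled out one at a time.

Two ingredients are standard. One is the union bound behind random codes that are list decodable from erasures [6]. The other is the random covering argument of rate distortion theory [3]. Unions of random subcubes also appear in the work of Alon, Moshkovitz and Solomon on traces [2].

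## 1. One Layer

**Lemma 3.1.** Let $V$ be a system and $d$ a positive integer. Let $C$ be a random variable with finitely many values. Suppose it determines a set $\sigma\subseteq V$ and a nonempty class $G_C$, of VC dimension at most $d$, whose members vanish outside $\sigma$. Suppose also that, for some $K$ and $0<\theta<1$,

$$\Pr\{S\subseteq\sigma\}\le K\theta^{|S|}\quad\text{for all }S\subseteq V.$$

Put $B=d\ln(1/\theta)-\ln K$. As $T\to\infty$, each of the following holds for some class $G$ of VC dimension at most $dT+O(1)$ on $T$ disjoint copies of $V$.

(a) Given $\epsilon>0$ and a random variable $Y$ that always lies in $\pi(G_C)$,
$$\ln|\pi(G)|\ge T\bigl(\min\{H(Y|C)+B,\ H(Y)\}-3\epsilon\bigr).$$

(b) If $\Pr\{y\in\pi(G_C)\}>e^{-B}$ for every possible image $y$, then $\pi(G)$ contains every possible image.

**Proof.** Let $M=\lceil e^{(B-\epsilon)T}\rceil$ and $L=\lceil2|V|/\epsilon\rceil+1$. For each $j\le M$, draw an independent value of $C$ for every copy of $V$. Let $G^j$ be the product of the resulting classes, and $\sigma^j$ the union of the resulting sets. We take $G=\bigcup_jG^j$.

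A given set of $dT$ vertices lies in $\sigma^j$ with probability at most $K^T\theta^{dT}=e^{-BT}$. Call the outcome *bad* if some set of $dT$ vertices lies in $L$ of the $\sigma^j$. This is impossible if $M=1$. Otherwise its probability is at most

$$2^{|V|T}\bigl(2e^{-\epsilon T}\bigr)^L=o\bigl(2^{-|V|T}\bigr).$$

Suppose the outcome is not bad, and take any set of $dT+L(d+1)$ vertices. While more than $dT$ of them remain, some copy of $V$ contains $d+1$ of them. We can thus split the set into $S_0,S_1,\dots,S_L$, where $|S_0|=dT$ and each other $S_i$ consists of $d+1$ vertices in one copy.

Label $S_0$ with ones. Only classes $G^j$ with $S_0\subseteq\sigma^j$ can agree, and there are fewer than $L$ of them. Assign each its own $S_i$, and label that $S_i$ with a pattern the class misses. No member of $G$ agrees with all these labels. Hence $G$ has VC dimension less than $dT+L(d+1)$.

For (a), let $(\mathbf C,\mathbf Y)$ consist of $T$ independent copies of $(C,Y)$, and put

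$$A_1=e^{T(H(Y|C)-\epsilon)},\qquad A_2=e^{T(H(Y)-\epsilon)}.$$

Let $Q(y)$ be the probability that $\mathbf Y=y$, $P(\mathbf Y|\mathbf C)\le1/A_1$ and $P(\mathbf Y)\le1/A_2$. By the law of large numbers, $\sum_yQ(y)\ge\frac12$ for large $T$. Also $Q(y)\le1/A_2$ and $\Pr\{y\in\pi(G^j)\}\ge A_1Q(y)$. Therefore

$$\Pr\{y\in\pi(G)\}\ge\tfrac12\min\{1,MA_1Q(y)\}\ge\tfrac12Q(y)\min\{A_2,MA_1\}.$$

The expected size of $\pi(G)$ is thus at least $\frac14\min\{A_2,MA_1\}$. Bad outcomes contribute $o(1)$ to this expectation, and (a) follows.

For (b), let $\beta=\min_y\Pr\{y\in\pi(G_C)\}$, and choose $\epsilon$ with $\beta e^{B-\epsilon}>1$. Each image is missed with probability at most $\exp(-M\beta^T)$, which is doubly exponentially small. A union bound finishes the proof. $\square$

We now restate part (a) for mixtures. Let $\Gamma(\mathbf a,d)$ be the largest $\gamma$ for which there are classes $G_m$ on $V_m(\mathbf a)$ with

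$$\operatorname{VCdim}(G_m)\le dm+o(m),\qquad\ln|\pi(G_m)|\ge\gamma m-o(m).$$

By a diagonal argument the largest value exists, and it is enough to obtain errors $\epsilon m$ for each $\epsilon>0$ and all large $m$.

A set $\sigma$ of vertices *leaves* a smaller system. A tree contained in $\sigma$ stays a tree, and every other vertex of $\sigma$ becomes a free point. Two labellings that vanish outside $\sigma$ have the same image in the old system exactly when they do in the new one. If $\sigma$ is chosen at random in each piece, the expected numbers of pieces left form a new mixture.

**Lemma 3.2.** Fix $\mathbf a$ and $0<\theta<1$. For each kind of piece, let $\mu$ be a distribution on its sets of vertices, with $\mu\{\sigma\supseteq U\}\le\theta^{|U|}$ for all $U$. Let $S$ be a random set of its vertices, for every value of which equality holds. Given $S$, draw $\sigma$ from $\mu$ conditioned on $\sigma\supseteq S$. Put $d=\langle\mathbb E|S|\rangle$.

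(a) If $\mathbf a'$ is the mixture left by $\sigma$, then
$$\Gamma(\mathbf a,d)\ge\min\{\Gamma(\mathbf a',d)+\langle I(S;\sigma)\rangle,\ R(\mathbf a')\}.$$

(b) Suppose $\sigma$ is never a whole tree. Let $c\subseteq\sigma$ be random, and independent of $S$ given $\sigma$. Then
$$\Gamma(\mathbf a,d)\ge\min\{\langle H(S)\rangle,\ \langle H(\pi(c\oplus S))\rangle\}.$$

**Proof.** Let $\tilde\mu$ be the distribution of $\sigma$. Since $P(\sigma|S)/\mu(\sigma)=\theta^{-|S|}$, taking expected logarithms gives

$$\mathbb E|S|\ln(1/\theta)=I(S;\sigma)+\mathrm{KL}(\tilde\mu\|\mu).\tag{1}$$

Make these choices independently in all pieces of $V=V_m(\mathbf a)$. With probability $1-o(1)$, the combined set $\sigma$ has two properties:

- its likelihood ratio, for the product of the $\tilde\mu$ against the product of the $\mu$, is at most $K=e^{m\langle\mathrm{KL}\rangle+o(m)}$, where $K\ge1$;
- the system it leaves contains $V_{m'}(\mathbf a')$, where $m'=m-o(m)$.

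When either fails, we use instead the empty set, the class $\{0\}$ and $Y=0$. Then $\Pr\{U\subseteq\sigma\}\le K\theta^{|U|}$ for all $U\subseteq V$. We apply lemma 3.1(a) with a dimension bound $dm+o(m)$. By (1), $B=m\langle I(S;\sigma)\rangle+o(m)$.

For (a), place a class attaining $\Gamma(\mathbf a',d)$ on $V_{m'}(\mathbf a')$ and extend it by zeros. Add a uniformly random $c\subseteq\sigma$ to all its members, which does not change the VC dimension. This is $G_C$, with $C=(\sigma,c)$. Let $Y$ be uniform on $\pi(G_C)$. Then $H(Y|C)\ge m\Gamma(\mathbf a',d)-o(m)$. Given $\sigma$, the variable $Y$ is uniform over the images of all subsets of $\sigma$, so $H(Y)\ge mR(\mathbf a')-o(m)$.

For (b), again take $C=(\sigma,c)$. Choose an integer $r=dm+o(m)$ with $\Pr\{|S|>r\}=o(1)$. Let $G_C=\{c\oplus U: U\subseteq\sigma,\ |U|\le r\}$, which has VC dimension at most $r$. Take $Y=\pi(c\oplus S)$, or $Y=\pi(c)$ if $|S|>r$. Changes on events of probability $o(1)$ alter the entropies by $o(m)$, and $\pi$ is one-to-one on subsets of $\sigma$. Thus

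$$H(Y|C)=m\langle H(S|\sigma)\rangle+o(m),\qquad H(Y)=m\langle H(\pi(c\oplus S))\rangle+o(m).$$

In both cases, $\lfloor m''/m\rfloor$ copies of $V$ fit in $V_{m''}(\mathbf a)$, and we label the remaining vertices 0. Let $m''\to\infty$, and then $m\to\infty$. $\square$

## 2. Many Layers

The dimension $d$ is the same on both sides of lemma 3.2(a), so we may use it repeatedly. We remove vertices a few at a time.

Let $\mathbf a$ be a mixture of trees, and fix $0<p_0<1$. Put each vertex in $S$ independently with probability $p_0$. We use this rule either as it stands (the *plain* rule), or conditioned on $S$ being proper (the *proper* rule). Let $d=\langle\mathbb E|S|\rangle$.

For $p_0<w\le1$, let $\sigma_w$ contain $S$, and contain each other vertex independently with probability $(w-p_0)/(1-p_0)$. Let $\mathbf a(w)$ be the mixture it leaves. Given $\sigma_w$, the set $S$ follows the same rule on each remaining tree, with $p_0$ replaced by $p_0/w$. It contains each free point independently with probability $p_0/w$. Define

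$$\mathcal H(w)=\langle H(S|\sigma_w)\rangle,\qquad\Psi(w)=R(\mathbf a(w))-\mathcal H(w).$$

**Lemma 3.3.** For $p_0<w_0\le1$,

$$\Gamma(\mathbf a,d)-\mathcal H(1)\ge\min\Bigl\{\Gamma(\mathbf a(w_0),d)-\mathcal H(w_0),\ \min_{w_0\le w\le1}\Psi(w)\Bigr\}.$$

**Proof.** Let $w_0\le w'<w\le1$, and give the pieces of $\mathbf a(w)$ the conditional distribution of $S$ just described. Its weighted expected size is $d$, and its weighted entropy is $\mathcal H(w)$.

Apply lemma 3.2(a), where $\mu$ keeps each vertex independently with probability $\theta=(w'-p_0)/(w-p_0)$. The mixture left is $\mathbf a(w')$, and the information term is $\mathcal H(w)-\mathcal H(w')$. Hence

$$\Gamma(\mathbf a(w),d)-\mathcal H(w)\ge\min\{\Gamma(\mathbf a(w'),d)-\mathcal H(w'),\ R(\mathbf a(w'))-\mathcal H(w)\}.$$

Iterate this along a partition of $[w_0,1]$, and let the mesh tend to zero. The result follows because $R(\mathbf a(w))$ and $\mathcal H(w)$ are continuous. $\square$

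## 3. All Labellings

So far we have counted images only up to a factor $e^{o(m)}$. One more layer recovers all of them.

**Lemma 3.4.** If $\mathbf a$ is a mixture of trees, $d>0$ and $\Gamma(\mathbf a,d)\ge R(\mathbf a)$, then $D(\mathbf a)\le d$.

**Proof.** Let $G_m$ attain $\Gamma(\mathbf a,d)$ on $V=V_m(\mathbf a)$. Say $V$ has $k$ trees, each of size at most $s$. Fix $0<\eta<1$.

Mark each tree independently with probability $\eta$, and choose a uniformly random root in each marked tree. Condition on there being at most $2\eta k$ marks, an event of probability at least $\frac12$. If $\sigma$ is the set of vertices that are not roots, then $\Pr\{U\subseteq\sigma\}\le2e^{-\eta|U|/s}$.

Add a uniformly random labelling to all members of $G_m$. Then complement each function on those marked trees where it labels the root 1. The resulting class $G_C$ vanishes outside $\sigma$. Only marked trees were altered in the second step, so its VC dimension is at most $dm+o(m)+2\eta ks$.

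The image of $G_C$ is a uniformly random translate of $\pi(G_m)$, and so contains any given $y$ with probability $e^{-o(m)}$. Since we may take $B\ge dm\eta/s-\ln2$, lemma 3.1(b) applies for large $m$.

Fill $V_{m''}(\mathbf a)$ with $\lfloor m''/m\rfloor$ copies of $V$, and allow all labellings of the $O(m''/m+m)$ remaining vertices. Let $m''\to\infty$, then $m\to\infty$, and then $\eta\to0$. $\square$

# Chapter 4. Small Trees

**Theorem 4.1.** If $\mathbf a$ is a nonzero mixture of trees with at most five vertices, then $D(\mathbf a)=D^*(\mathbf a)$.

For $\kappa\ge1/4$ the mixture $\mathbf a_\kappa$ is of this kind, so the theorem gives part 2 of theorem 1.1.

## 1. The Last Layer

Independent removal always leaves some trees whole. To break them all, let $\mu$ be uniform on the sets that omit an *odd* number of the vertices of a tree. Then $\mu\{\sigma\supseteq U\}=2^{-|U|}$ for every proper $U$, and $\sigma$ is never the whole tree. This is the familiar parity distribution, in a role like that of Shearer's extremal measure for the local lemma [10]. For a free point, let $\mu$ keep it with probability $\frac12$.

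**Lemma 4.2.** Let $0.134\le p\le0.257$. On a tree with $s\le5$ vertices, let $S$ follow the proper rule with parameter $p$, and draw $\sigma$ as in lemma 3.2. Then $c$ can be chosen so that $H(\pi(c\oplus S))\ge(s-1)\ln2-\Delta_s$, where

$$\Delta_2=0,\quad\Delta_3=10^{-4},\quad\Delta_4=0.56\bigl(\tfrac23p^2+0.0119\bigr),\quad\Delta_5=0.56\bigl(10.05p^4+0.00845\bigr).$$

For a free point that lies in $S$ with probability $p$, the choice $c=\sigma$ gives entropy at least $\ln2-0.506p^2$.

**Proof.** The free point is labelled 1 with probability $(1-p)/2$. Its entropy falls short of $\ln 2$ by $\sum_{i\ge1}p^{2i}/(2i(2i-1))\le0.506p^2$.

On a tree, the pair $(S,\sigma)$ has probability proportional to $u^{|S|}$, where $u=2p/(1-p)$ lies in $[0.309,0.692]$. Our rules for $c$ treat the vertices symmetrically. For a set $U$ of even size $j$, the expected value of $(-1)^{|(c\oplus S)\cap U|}$ is

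$$f_j=\frac{\sum_\sigma(1-u)^{|\sigma\cap U|}(1+u)^{|\sigma\setminus U|}\ \mathbb E\bigl[(-1)^{|c\cap U|}\bigm|\sigma\bigr]}{\sum_\sigma(1+u)^{|\sigma|}},\tag{2}$$

where the sums run over sets with odd complement. When $c=\sigma$, the binomial theorem reduces this to

$$f_j=\frac{p^j-(1-2p)^jp^{s-j}}{1-p^s}.\tag{3}$$

The $f_j$ are the Fourier coefficients of the density $1+t$ of $\pi(c\oplus S)$ relative to the uniform distribution. The entropy falls short of $(s-1)\ln 2$ by the mean of

$$(1+t)\ln(1+t)-t=t^2\int_0^1\frac{1-\lambda}{1+\lambda t}\,d\lambda.$$

The integral decreases in $t$, and is less than $0.56$ at $t=-0.3$. So if the density is at least $0.7$ everywhere, Parseval's identity bounds the shortfall by

$$0.56\sum_{j\ge2\text{ even}}\binom sjf_j^2.$$

*Two vertices.* Here $\sigma$ is one vertex, and a uniform $c$ makes the image uniform.

*Three vertices.* With $c=\sigma$ we get $f_2=p(1-p)(4p-1)/(1-p^3)$. With $c=\emptyset$ we get $f_2>0$. If $p\le\frac14$, a random choice between these rules gives $f_2=0$. Otherwise $c=\sigma$ gives $0<f_2\le0.0055$, which is enough.

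*Four vertices.* If $|\sigma|=1$, take $c=\sigma$. If $|\sigma|=3$, take a uniformly random two-element subset of $\sigma$. Writing $W=(1+u)+(1+u)^3\ge3.55$, we find from (2) that

$$f_2=\frac{u^2+3u-1}{3W},\qquad f_4=-\frac{u(1-u)(2-u)}{W}.$$

Thus $f_2\ge0$ and $|f_4|\le0.385/3.55\le0.109$. Also $f_2\le p/3$, because $p=u/(2+u)$ and

$$uW-(2+u)(u^2+3u-1)=(u^2+u-1)^2+1-u\ge0.$$

The density takes the values $1+6f_2+f_4$, $1-f_4$ and $1-2f_2+f_4$, all at least $0.7$.

*Five vertices.* Take $c=\sigma$. Since $p(1-2p)^4\le0.04096$, equation (3) gives $0\le f_2\le1.002p^2$ and $|f_4|\le0.0411$. The density takes the values $1+10f_2+5f_4$, $1+2f_2-3f_4$ and $1-2f_2+f_4$, again all at least $0.7$. $\square$

## 2. Proof of Theorem 4.1

The last layer produces images that are slightly short of uniform. We show that the layers before it gain enough to make up the difference.

Under the proper rule with parameter $p$, a tree has entropy

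$$H_s(p)=\frac{s\,h(p)-h(p^s)}{1-p^s}.$$

We need the following rounded values.

| $s$ | 2 | 3 | 4 | 5 |
|---|---|---|---|---|
| $H_s(0.128)$ | 0.6929 | 1.14 | 1.53 | 1.91 |
| $(s-1)\ln2$ | 0.6931 | 1.39 | 2.08 | 2.7726 |
| $H_s(0.244)$ | 0.94 | 1.61 | 2.21 | 2.7737 |

By continuity there is a $p_0\in[0.128,0.244]$ with $\mathcal H(1)=R(\mathbf a)$, that is, with $\Psi(1)=0$. We use the proper rule with this $p_0$. For $z=p_0/(1-p_0)$, a proper set $S$ in a tree has probability $z^{|S|}/Z_s(z)$, so

$$n\ln2=\mathcal H(1)=\sum_sa_s\ln Z_s(z)+d\ln(1/z).$$

Hence $d\le D^*(\mathbf a)$. By lemma 3.4 and theorem 2.1, it remains to show that $\Gamma(\mathbf a,d)\ge\mathcal H(1)$. We use lemma 3.3 with $w_0=0.95$.

Put $b_s=a_s/(1-p_0^s)$. In $\mathbf a(w)$, trees of size $s$ have weight $b_s(w^s-p_0^s)$, and free points have weight $\sum b_ss(w-w^s)$. With $q=p_0/w$, this gives

$$\mathcal H(w)=\sum_sb_s\bigl(sw\,h(q)-w^sh(q^s)\bigr),$$

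$$R(\mathbf a(w))=\ln2\sum_sb_s\bigl(sw-w^s-(s-1)p_0^s\bigr).$$

Differentiating,

$$-\Psi'(w)=\sum_sb_ss\Bigl(w^{s-1}\ln\bigl(2(1-q^s)\bigr)-\ln\bigl(2(1-q)\bigr)\Bigr).\tag{4}$$

On $[w_0,1]$ we have $0.128\le q\le0.257$. For $2\le s\le5$, the first term in the parentheses exceeds $0.563$, while $\ln(2(1-q))<0.557$. Thus $\Psi\ge0$ on $[w_0,1]$.

Let $p=p_0/w_0$, which lies in $[0.134,0.257]$. Integrate (4), using $-\ln(1-q)\ge q+q^2/2$. We obtain

$$\Psi(w_0)\ge\sum_sb_s\bigl(s(0.0487p+0.0237p^2)-\alpha_s\bigr),\tag{5}$$

where $\alpha_s=\frac s{20}\ln2-(1-0.95^s)\ln\bigl(2(1-0.257^s)\bigr)$.

Now apply lemmas 3.2(b) and 4.2 to $\mathbf a(w_0)$, with $\theta=\frac12$. They give

$$\Gamma(\mathbf a(w_0),d)-\mathcal H(w_0)\ge\min\Bigl\{0,\ \Psi(w_0)-\sum_sb_s\bigl(0.95^s\Delta_s+0.506\,s(0.95-0.95^s)p^2\bigr)\Bigr\}.$$

After we substitute (5), the coefficient of $b_s$ is at least the polynomial shown below. Its endpoint values are rounded down.

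| $s$ | lower bound | $p=0.134$ | $p=0.257$ |
|---|---|---|---|
| 2 | $-0.0085+0.0974p-0.001p^2$ | 0.0045 | 0.0164 |
| 3 | $-0.0077+0.1461p-0.070p^2$ | 0.0106 | 0.0252 |
| 4 | $-0.0164+0.1948p-0.485p^2$ | 0.0009 | 0.0016 |
| 5 | $-0.0205+0.2435p-0.328p^2-4.36p^4$ | 0.0048 | 0.0013 |

Each polynomial is concave, and so is positive on the whole interval. Both terms in the minimum of lemma 3.3 are therefore nonnegative, and $\Gamma(\mathbf a,d)\ge\mathcal H(1)$. $\square$

# Chapter 5. Large Trees

## 1. A General Construction

For larger trees we do without the parity layer. We go on removing vertices until only twice the dimension remains.

**Theorem 5.1.** Let $\mathbf a$ be any nonzero mixture of trees, and let $0<2p\le\omega\le1$. If

$$N\ln\Bigl(2-\frac{2p}\omega\Bigr)\ge\ln2\sum_ssa_s\omega^{s-1}\qquad\text{and}\qquad Nh(p)\ge\Bigl(n+\sum_sa_s\omega^s\Bigr)\ln2,\tag{6}$$

then $D(\mathbf a)\le pN$.

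**Proof.** Use the plain rule with $p_0=p$, so that $d=pN$. Then

$$\Psi(w)=Nw\bigl(\ln2-h(p/w)\bigr)-\ln2\sum_sa_sw^s,$$

$$\Psi'(w)=N\ln(2-2p/w)-\ln2\sum_ssa_sw^{s-1}.$$

The weighted number of vertices in $\mathbf a(2p)$ is $2d$. The labellings with ones on at most half of the vertices make up at least half of all labellings, and so give at least half of all images. Hence $\Gamma(\mathbf a(2p),d)=R(\mathbf a(2p))$, and lemma 3.3 yields

$$\Gamma(\mathbf a,d)\ge\mathcal H(1)+\min_{2p\le w\le1}\Psi(w).$$

Since $R(\mathbf a)=\mathcal H(1)+\Psi(1)$, lemma 3.4 finishes the proof if the minimum is at $w=1$.

On $[2p,\omega]$, the second condition gives $\Psi(w)\ge-\ln2\sum a_s\omega^s\ge\Psi(1)$. The function $\Psi'$ is concave, and the first condition says that $\Psi'(\omega)\ge0$. So on $[\omega,1]$ it can change sign only from positive to negative, and $\Psi$ is least at an endpoint. $\square$

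## 2. Balanced Mixtures

We now prove part 3 of theorem 1.1. Take $\mathbf a=\mathbf a_\kappa$, so that $N=\bar s\ge5$. Define

$$\psi(b)=1-\frac{h((1-b)/2)}{\ln2}=\frac1{\ln2}\sum_{i\ge1}\frac{b^{2i}}{2i(2i-1)}.$$

Choose $b>0$ with $\bar s\,\psi(b)=1$, and let $p^*=(1-b)/2$. Using $Z_s(z)\le(1+z)^s$ at $z=p^*/(1-p^*)$, we get $D^*(\mathbf a)\ge p^*N$.

The ratio $\psi(b)/b^2$ is increasing, and $0.2<\psi(0.514)<0.2001$. Hence $b<0.514$ and $\bar s\ge1.32/b^2$.

Write $2p=1-\gamma b$ with $0<\gamma<1$, and $A=\sum a_s\omega^s$. We have $\bar s\,\psi(\gamma b)\le\gamma^2$. Chebyshev's sum inequality gives $\sum sa_s\omega^{s-1}\le\bar sA/\omega$. So (6) follows from

$$\ln\Bigl(1+\frac{\omega-2p}\omega\Bigr)\ge\frac{A\ln2}\omega\qquad\text{and}\qquad1-\gamma^2\ge A.\tag{7}$$

For the uniform bound, take $\gamma=0.975$ and $\omega=1-0.9b$. Then $\omega^{\bar s}/b\le e^{-F(b)}$, where

$$F(b)=\ln b-1.32\,b^{-2}\ln(1-0.9b).$$

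With $t=0.9b\le0.463$, the power series of the logarithm gives

$$bF'(b)\le1+1.0692\Bigl(\frac t{1-t}-\frac1t\Bigr)<0.$$

Thus $F(b)\ge F(0.514)$, and $\omega^{\bar s}\le0.0875b$. The tree sizes lie in an interval of length 1, so Hoeffding's lemma gives

$$A\le e^{(\ln\omega)^2/8}\,\omega^{\bar s}\le0.092b<0.048<1-\gamma^2.$$

Also $(\omega-2p)/\omega=0.075b/\omega\le0.072$. The logarithm in (7) is therefore at least $0.072b/\omega$, which exceeds $A\ln2/\omega$. Both conditions hold, and

$$\frac{D(\mathbf a)}{D^*(\mathbf a)}\le\frac p{p^*}=1+\frac{0.025b}{1-b}<1.027.$$

As $\kappa\to0$ we have $b=\sqrt{2\kappa\ln2}\,(1+O(\kappa))$. Now take $\omega=1-b/2$ and $\gamma=1-\epsilon$, where $\epsilon=\omega^{\bar s-1}=e^{-\Omega(1/\sqrt\kappa)}$. Then $A\le\epsilon\le1-\gamma^2$. Also $\omega-2p=(\frac12-\epsilon)b$ is much larger than $\epsilon$, so (7) holds for small $\kappa$. Consequently

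$$p^*N\le D^*(\mathbf a)\le D(\mathbf a)\le(1+O(\epsilon))\,p^*N.$$

Finally, $\rho(\kappa)\ge n/D(\mathbf a)$, and

$$\frac n{p^*N}=\frac2{(1+\kappa)(1-b)}=2+\sqrt{8\kappa\ln2}+O(\kappa).$$

This completes the proof of theorem 1.1. $\square$

## 3. Examples

The table compares the bounds on $\rho(\kappa)$ at $\kappa=1/(s-1)$.

| $s$ | 2 | 3 | 4 | 5 | 6 | 10 | 20 |
|---|---|---|---|---|---|---|---|
| Fyfe's upper bound | 4.66 | 4.04 | 3.77 | 3.62 | 3.52 | 3.33 | 3.19 |
| Sauer's lemma, $n/(p^*N)$ | 4.544 | 3.832 | 3.496 | 3.292 | 3.152 | 2.848 | 2.574 |
| upper bound $\rho^*$ | 4.403 | 3.806 | 3.490 | 3.290 | 3.151 | 2.848 | 2.574 |
| our lower bound | $\rho^*$ | $\rho^*$ | $\rho^*$ | $\rho^*$ | 3.109 | 2.837 | 2.571 |

The last three lower bounds come from theorem 5.1, with $(p,\omega)$ equal to $(0.268,0.56)$, $(0.3172,0.645)$ and $(0.3694,0.742)$.

# Chapter 6. Conclusions

The factor by which hints can enlarge a VC dimension depends on how the pairs are connected. We have found its limiting value whenever the trees have at most four edges on average. For every larger fixed average we have found it to within 2.7 percent. Most of the earlier gap lay in the examples: counting comes close to the truth at every density of trees.

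## 1. Further Study

We do not know whether $\rho(\kappa)=\rho^*(\kappa)$ for $\kappa<1/4$. Chapter 4 needs the gain from the early layers to cover the loss in the parity layer, and we have shown this only for trees with at most five vertices.

Our classes are random, and their dimensions must be very large before the ratios approach the limits. It remains to find explicit classes that do as well, and to learn how much of the curve can be reached by the functions that a neural network computes.
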